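# Weak Coresets for k-Means Clustering by Pairing Points

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the $k$-means problem we are given a set $\mathcal P$ of $n$ points in $\mathbb R^d$ and look for $k$ centers that minimize the sum of squared distances from the points to their nearest centers. Feldman, Monemizadeh and Sohler proved that $\mathcal P$ has a weak $(k,\epsilon)$-coreset of size $\mathrm{poly}(k/\epsilon)$. From it they derived a PTAS with running time $O(nkd+d\cdot\mathrm{poly}(k/\epsilon)+2^{\tilde O(k/\epsilon)})$.

We give a short proof of both results. The construction pairs points greedily, moves weight inside each short pair in a random direction, and repeats. It needs no initial approximate clustering, no importance sampling and no dimension reduction. The only concentration bound it uses is Hoeffding's inequality for random signs. For failure probability $\delta$, the coreset has $O(k\epsilon^{-3}\log(k/\epsilon)+\epsilon^{-2}\log(1/\delta))$ points and is computed in $O(nkd)$ worst-case time.

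**Categories and Subject Descriptors:** F.2.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Algorithms, Theory

**Keywords:** k-means, coresets, matchings, approximation

## 1. INTRODUCTION

Clustering asks for a division of data into groups of similar items. In the $k$-means formulation each group is represented by a center, and each point pays its squared distance to that center. Inaba, Katoh and Imai [11] showed that the centroid of $O(1/\epsilon)$ suitable points of a cluster is a $(1+\epsilon)$-approximate center for it. Kumar, Sabharwal and Sen [13] used this to obtain a PTAS whose running time is linear in $n$ and $d$, and Chen [4] accelerated it with coresets.

Feldman, Monemizadeh and Sohler [6] then reduced the input to a weighted sample $\mathcal S$ of $\tilde O(k^2/\epsilon^5)$ points. Let $\mathcal T$ be the set of centroids of $2/\epsilon$ points of $\mathcal S$. Their main theorem [6, Theorem 9] says that $(\mathcal S,\mathcal T)$ is a *weak coreset*: $\mathcal T$ contains a nearly optimal solution, and $\mathcal S$ estimates the cost of every solution from $\mathcal T$. Exhaustive search gives their PTAS [6, Theorem 11].

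### Our results.

We reprove the weak coreset theorem with the same definition of $\mathcal T$, the same guarantee, the same $O(nkd)$ time and an arbitrary failure probability (Theorem 7). Our coreset is smaller than that of [6]. Its size matches the recent $\tilde O(k/\epsilon^3)$ bound of Prabhu, Schwiegelshohn and Shyam [18]. The PTAS follows (Theorem 8). We import only Hoeffding's inequality and linear-time selection.

Our construction differs from that of [6]. For completeness, Section 5.2 shows that the same random-sign argument also proves the theorem for the original sampling scheme. Nothing else depends on that section.

### Our techniques.

Fix any $k$ centers and consider $m$ points. Most points pay at most a constant times the average cost, and among any $k+1$ of these, two share a center and are therefore close. It follows that a greedy pairing, which knows nothing about the centers, finds $m/4$ pairs that are short relative to *every* solution (Lemma 4). Moving weight at random inside these pairs removes a constant fraction of the points and changes the cost of a fixed solution by a relative amount of order $1/\sqrt m$.

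Points are only ever deleted. Hence the final set $\mathcal T$ lies inside the centroid set of each earlier round, and that set is fixed before the round tosses its coins. An ordinary union bound therefore applies.

### Other related work.

The earlier proofs known to us first compute an approximate clustering and then sample relative to it.

- The analysis in [6] separates inner from outer points and near from far centers. It repeats these cases after conditioning on the sample points that generate a solution.
- Feldman and Langberg [5] obtain weak coresets from $\epsilon$-approximations of generalized range spaces.
- Braverman, Jiang, Krauthgamer and Wu [3] give a short derivation of dimension-free *strong* coresets, which approximate all solutions. It rests on the framework of [5] and on the terminal embedding theorem [16].
- The shortest derivation of the weak coreset property that we know is in [18, Section 3]. It invokes the strong coreset theorem of Bansal et al. [1], which is proved by chaining, and a further concentration theorem for sensitivity sampling.

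Lemmas 4 and 5 below replace all of these tools, including the initial approximation algorithm. We do not obtain strong coresets. There is also a simple PTAS without coresets [12], but its running time is the product $nd\cdot2^{\tilde O(k/\epsilon)}$.

Several of our ingredients are known. Thinning a set by random signs on a matching comes from discrepancy theory [15]. The closest precedent is Phillips [17], who uses a minimum-cost matching and a Lipschitz bound for kernel density estimates in fixed dimension. Random weight transfers between neighbors appear in the local pivotal method of survey sampling [7], and weight-preserving two-point draws inside clusters appear in [10]. Working in arbitrary blocks is familiar from [8], and reversing all signs to force progress from [19]. Iterated size reduction is taken from [3], and its use with nested candidate families from the metric construction in [18, Section 4]. What we believe to be new is Lemma 4 and its use in place of importance sampling.

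## 2. PRELIMINARIES

A weighted set $Q$ is a finite collection of points $p\in\mathbb R^d$ with weights $w_p>0$. Repeated points count as separate elements, and $|Q|$ is the number of elements. The input $\mathcal P$ has unit weights. A *solution* is a nonempty set $\mathcal K\subseteq\mathbb R^d$ of at most $k$ centers. (Adding centers to reach exactly $k$ never increases the cost.) We write
$$\Delta(p,q)=\|p-q\|^2,\qquad \Delta(p,\mathcal K)=\min_{z\in\mathcal K}\Delta(p,z),\qquad \mathbf{cost}(Q,\mathcal K)=\sum_{p\in Q}w_p\Delta(p,\mathcal K).$$
The triangle inequality gives $\Delta(p,q)\le2\Delta(p,z)+2\Delta(z,q)$.

**Definition 1 (k-means clustering).** *The task is to find a solution of minimum cost for $\mathcal P$. We fix one optimal solution $\mathcal O$. A solution $\mathcal K$ is a $\beta$-approximation if $\mathbf{cost}(\mathcal P,\mathcal K)\le\beta\cdot\mathbf{cost}(\mathcal P,\mathcal O)$.*

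**Definition 2 (Weak $(k,\epsilon)$-coreset [6]).** *Let $\mathcal S$ be a reweighted subset of $\mathcal P$ and let $\mathcal T\subseteq\mathbb R^d$. We call $(\mathcal S,\mathcal T)$ a weak $(k,\epsilon)$-coreset if $\mathcal T$ contains a $(1+\epsilon)$-approximation and every solution $\mathcal K\subseteq\mathcal T$ satisfies*
$$|\mathbf{cost}(\mathcal S,\mathcal K)-\mathbf{cost}(\mathcal P,\mathcal K)|\le\epsilon\cdot\mathbf{cost}(\mathcal P,\mathcal K).$$

Throughout, $0<\epsilon,\delta\le1/2$ and $r=\lceil2/\epsilon\rceil$. Put
$$\mathcal T(Q)=\{(q_1+\dots+q_r)/r:\ q_1,\dots,q_r\in Q\},$$
with repetitions allowed. Let $\mathcal F(Q)$ consist of $\mathcal O$ and all solutions contained in $\mathcal T(Q)$. These sets do not depend on the weights, and
$$|\mathcal F(Q)|\le2|Q|^{kr},\qquad \mathcal F(Q')\subseteq\mathcal F(Q)\ \text{ whenever }Q'\subseteq Q.\tag{1}$$

Hoeffding's inequality [9] states that for real numbers $x_e$, independent uniform signs $\sigma_e\in\{-1,1\}$ and $t>0$,
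$$\Pr\Big[\Big|\sum_e\sigma_ex_e\Big|>t\Big(\sum_ex_e^2\Big)^{1/2}\Big]\le2\exp(-t^2/2).\tag{2}$$

## 3. THE CORESET CONSTRUCTION

For a sufficiently large absolute constant $c$, let
$$s=\big\lceil c\,\big(k\epsilon^{-3}\ln(k/\epsilon)+\epsilon^{-2}\ln(1/\delta)\big)\big\rceil.$$
In particular $s\ge24k$. Define the *length* of a pair of weighted points as
$$\ell(p,q)=\min(w_p,w_q)\cdot\Delta(p,q).$$
Start with $Q=\mathcal P$. While $m=|Q|$ exceeds $s$, perform the following *round*.

1. **Pair.** Split $Q$ arbitrarily into blocks of $16k$ points, the last one possibly smaller. While a block has two unpaired points, take any unpaired point $p$ in it. Let $p$ choose as its partner the other unpaired point $q$ of the block that minimizes $\ell(p,q)$.
2. **Select.** Of the $\lfloor m/2\rfloor$ pairs, let $M$ be the $\lceil m/4\rceil$ shortest.
3. **Move.** For each pair $(p,q)\in M$, toss a fair coin to decide whether weight $\min(w_p,w_q)$ moves from $p$ to $q$ or from $q$ to $p$. If fewer than half of these moves would leave a point with weight zero, reverse all of them. Perform the moves and delete the points of weight zero.

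The output is the final set $\mathcal S=Q$, which implicitly represents $\mathcal T=\mathcal T(\mathcal S)$.

In each pair at least one of the two directions empties a point. So every round deletes at least $|M|/2\ge m/8$ points. Step 1 takes $O(mkd)$ time, and Steps 2 and 3 take $O(m)$ time by linear-time selection [2]. The total time is therefore $O(nkd)$, whatever the coins show.

## 4. ANALYSIS

### Overview.

We first show that it suffices to preserve the costs of the solutions in $\mathcal F(\mathcal S)$. Next we bound the effect of one round on one solution. A union bound and a geometric series then finish the proof.

### Finding a good solution in $\mathcal T$.

The following step is standard [11, 6]. We include its proof.

**Lemma 3.** *Suppose that a reweighted subset $\mathcal S$ of $\mathcal P$ satisfies*
$$|\mathbf{cost}(\mathcal S,\mathcal K)-\mathbf{cost}(\mathcal P,\mathcal K)|\le\frac\epsilon8\,\mathbf{cost}(\mathcal P,\mathcal K)\qquad\text{for all }\mathcal K\in\mathcal F(\mathcal S).\tag{3}$$
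*Then a solution $\mathcal K^*\subseteq\mathcal T(\mathcal S)$ of least cost for $\mathcal S$ is a $(1+\epsilon)$-approximation. In particular, $(\mathcal S,\mathcal T(\mathcal S))$ is a weak $(k,\epsilon)$-coreset.*

*Proof.* Partition $\mathcal S$ by nearest center in $\mathcal O$. Let $C$ be a nonempty part, with total weight $W$ and weighted mean $\mu$. Every $z\in\mathbb R^d$ satisfies
$$\mathbf{cost}(C,\{z\})=\mathbf{cost}(C,\{\mu\})+W\Delta(z,\mu).$$
Let $z$ be the centroid of $r$ independent draws from $C$, with probabilities proportional to the weights. Then the last term has expectation $\mathbf{cost}(C,\{\mu\})/r$. So some $z\in\mathcal T(\mathcal S)$ serves $C$ within a factor $1+\epsilon/2$ of the best single center. Choosing one such point per part shows that $\mathbf{cost}(\mathcal S,\mathcal K^*)\le(1+\epsilon/2)\,\mathbf{cost}(\mathcal S,\mathcal O)$. Applying (3) to $\mathcal K^*$ and $\mathcal O$ gives
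$$\mathbf{cost}(\mathcal P,\mathcal K^*)\le\frac{(1+\epsilon/2)(1+\epsilon/8)}{1-\epsilon/8}\,\mathbf{cost}(\mathcal P,\mathcal O)\le(1+\epsilon)\,\mathbf{cost}(\mathcal P,\mathcal O).\qquad\square$$

### One round preserves a fixed solution.

Consider a round that turns a set $Q$ of $m\ge24k$ points into $Q'$. Let $\mathcal K$ be any solution, and write $\Phi=\mathbf{cost}(Q,\mathcal K)$.

**Lemma 4.** *Every pair in $M$ has length at most $32\Phi/m$.*

*Proof.* Call $p$ *cheap* if $w_p\Delta(p,\mathcal K)\le8\Phi/m$. At most $m/8$ points are not cheap. Divide the cheap points into classes according to their block and their nearest center in $\mathcal K$, breaking ties arbitrarily. There are at most $k\lceil m/(16k)\rceil\le m/16+k$ classes. Two points $p,p'$ of one class share a center, so
$$\ell(p,p')\le2w_p\Delta(p,\mathcal K)+2w_{p'}\Delta(p',\mathcal K)\le32\Phi/m.$$
Thus, when $p$ chooses its partner, the pair can be longer than $32\Phi/m$ only if $p$ is not cheap or is the last unpaired point of its class. The latter happens at most once per class. The number of pairs of length at most $32\Phi/m$ is therefore at least
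$$\lfloor m/2\rfloor-m/8-(m/16+k)\ge m/4.$$
Since $M$ consists of the $\lceil m/4\rceil$ shortest pairs, the claim follows. $\square$

**Lemma 5.** *For every $t>0$,*
$$\Pr\big[\,|\mathbf{cost}(Q',\mathcal K)-\Phi|>8t\,\Phi/\sqrt m\,\big]\le2\exp(-t^2/2).$$

*Proof.* For $e=(p,q)\in M$ let $x_e=\min(w_p,w_q)\,(\Delta(p,\mathcal K)-\Delta(q,\mathcal K))$, and let $\sigma_e$ be the sign given by its coin. Reversing all moves only negates the change in cost. So, with or without the reversal,
$$|\mathbf{cost}(Q',\mathcal K)-\Phi|=\Big|\sum_{e\in M}\sigma_ex_e\Big|.$$
The distances $a,b$ from $p,q$ to $\mathcal K$ satisfy $(a-b)^2\le\Delta(p,q)$ and $(a+b)^2\le2a^2+2b^2$. Multiplying these inequalities gives
$$x_e^2\le2\,\ell(p,q)\,\big(w_p\Delta(p,\mathcal K)+w_q\Delta(q,\mathcal K)\big).$$
The pairs are disjoint, so Lemma 4 yields $\sum_ex_e^2\le64\Phi^2/m$. Now apply (2). $\square$

### All rounds preserve the solutions from $\mathcal T$.

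Put
$$t(m)=\sqrt{2\ln(4m^{kr+2}/\delta)},\qquad g(m)=t(m)/\sqrt m.$$
The function $m^{1/4}g(m)$ decreases for $m\ge8$, because $(\ln m)/\sqrt m$ does. Hence, if $a\ge8$ and $m_j\ge(8/7)^ja$ for $j=0,1,\dots$, then
$$\sum_jg(m_j)\le g(a)\sum_{j\ge0}(7/8)^{j/4}\le32\,g(a).\tag{4}$$

**Lemma 6.** *With probability at least $1-\delta$, the output $\mathcal S$ satisfies (3).*

*Proof.* Call a round on a set $Q$ of $m$ points *bad* if it changes the cost of some $\mathcal K\in\mathcal F(Q)$ by more than $8g(m)\,\mathbf{cost}(Q,\mathcal K)$. Given the earlier rounds, $\mathcal F(Q)$ is fixed. By (1) and Lemma 5, the round is bad with conditional probability at most
$$2m^{kr}\cdot2\exp(-t(m)^2/2)=\delta/m^2.$$
Each size $m$ occurs at most once, so the probability of any bad round is at most $\sum_{m\ge2}\delta/m^2<\delta$.

Suppose that no round is bad, and let $\mathcal K\in\mathcal F(\mathcal S)$. By (1), $\mathcal K$ belongs to $\mathcal F(Q)$ in every round. Listed from the last round to the first, the sizes satisfy $m_j\ge(8/7)^js$. By (4), the relative changes in the cost of $\mathcal K$ have absolute values summing to at most $256\,g(s)$. Our choice of $s$ gives
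$$g(s)^2=\frac{2\ln(4/\delta)}s+\frac{2(kr+2)\ln s}s=O\Big(\epsilon^2\,\frac{\ln c}c\Big),$$
so $256\,g(s)\le\epsilon/16$ for large $c$. Altogether the cost of $\mathcal K$ is multiplied by a factor between $1-\epsilon/16$ and $\exp(\epsilon/16)\le1+\epsilon/8$. $\square$

### The coreset.

**Theorem 7.** *Let $\mathcal P$ be a set of $n$ points in $\mathbb R^d$, let $k\ge1$, and let $0<\epsilon,\delta\le1/2$. In $O(nkd)$ time the construction computes a reweighted subset $\mathcal S$ of $\mathcal P$ with*
$$|\mathcal S|=O\big(k\epsilon^{-3}\log(k/\epsilon)+\epsilon^{-2}\log(1/\delta)\big).$$
*Let $\mathcal T$ be the set of centroids of $\lceil2/\epsilon\rceil$ points of $\mathcal S$, with repetition. With probability at least $1-\delta$, the pair $(\mathcal S,\mathcal T)$ is a weak $(k,\epsilon)$-coreset for $\mathcal P$.*

*Proof.* Section 3 gives the size and the time. Lemmas 6 and 3 give the coreset property. $\square$

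The proof never uses that the input weights equal one, so the theorem also holds for weighted inputs.

## 5. APPLICATIONS

### 5.1 A k-Means PTAS

It remains to search $\mathcal T$ without paying a factor $d$ for each candidate. A table of inner products suffices for this, in place of the Johnson–Lindenstrauss transform used in [6].

**Theorem 8.** *With probability at least $1-\delta$, a $(1+\epsilon)$-approximate $k$-means clustering of $\mathcal P$ can be computed in time $O(nkd+s^2d+kr^2s^{kr+1})$. For any fixed $\delta$, and more generally for $\log(1/\delta)\le\mathrm{poly}(k/\epsilon)$, this is*
$$O\big(nkd+d\cdot\mathrm{poly}(k/\epsilon)+2^{\tilde O(k/\epsilon)}\big).$$

*Proof.* Compute $\mathcal S$, and tabulate all inner products of its points in $O(s^2d)$ time. For $p,q_1,\dots,q_r\in\mathcal S$, the table gives
$$\Delta\Big(p,\frac1r\sum_iq_i\Big)=\langle p,p\rangle-\frac2r\sum_i\langle p,q_i\rangle+\frac1{r^2}\sum_{i,j}\langle q_i,q_j\rangle$$
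in $O(r^2)$ time. Enumerate the at most $s^{kr}$ tuples of $kr$ points of $\mathcal S$. Each describes a solution in $\mathcal T$, whose cost for $\mathcal S$ takes $O(skr^2)$ time to evaluate. Return the cheapest solution and assign the points of $\mathcal P$ to its centers in $O(nkd)$ time. Lemmas 6 and 3 give the guarantee. $\square$

### 5.2 The Original Sampling Scheme

The scheme of [6] starts from a $\beta$-approximation with centers $c_i$ and clusters $C_i$. Let $\Gamma_i=\mathbf{cost}(C_i,\{c_i\})$. The *inner* part $C_i^{\rm in}$ consists of the points of $C_i$ with $\Delta(p,c_i)\le\Gamma_i/(\epsilon|C_i|)$, and the *outer* part $C_i^{\rm out}$ is the rest. Put
$$v_p=|C_i^{\rm in}|\quad(p\in C_i^{\rm in}),\qquad v_p=\frac{\mathbf{cost}(C_i^{\rm out},\{c_i\})}{\Delta(p,c_i)}\quad(p\in C_i^{\rm out}).$$
From each nonempty part the scheme makes independent draws, choosing $p$ with probability $1/v_p$. A drawn point receives weight $v_p$ divided by the number of draws from its part.

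**Theorem 9.** *Let $\mathcal S$ be such a sample, with at least $h$ draws from each nonempty part and $N$ draws in total. Suppose that*
$$h\ge c'\beta^2\epsilon^{-4}\big(kr\ln N+\ln(1/\delta)\big)$$
*for a sufficiently large absolute constant $c'$. Then $(\mathcal S,\mathcal T(\mathcal S))$ is a weak $(k,\epsilon)$-coreset with probability at least $1-\delta$.*

In [6], $\beta$ is a constant, and the prescribed number $h$ of draws per part is a large constant times $k\epsilon^{-5}\ln(k/\delta)\ln\big((k/\epsilon)\ln(1/\delta)\big)$. With $N\le2kh$, this value and every larger one satisfy the hypothesis.

*Proof.* We start with a sensitivity bound in the style of [14]. Inner and outer points of $C_i$ alike satisfy $v_p\le|C_i|$ and $v_p\Delta(p,c_i)\le\Gamma_i/\epsilon$. For any solution $\mathcal K$, summing $\Delta(c_i,\mathcal K)\le2\Delta(q,c_i)+2\Delta(q,\mathcal K)$ over $q\in C_i$ gives $|C_i|\Delta(c_i,\mathcal K)\le2\Gamma_i+2\,\mathbf{cost}(C_i,\mathcal K)$. Hence
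$$v_p\Delta(p,\mathcal K)\le2\Gamma_i/\epsilon+2|C_i|\Delta(c_i,\mathcal K)\le B_i:=4\Gamma_i/\epsilon+4\,\mathbf{cost}(C_i,\mathcal K),$$
and $\sum_iB_i\le(6\beta/\epsilon)\,\mathbf{cost}(\mathcal P,\mathcal K)$.

Next we generate $\mathcal S$ in rounds. Let $\mathcal S_J$ be a sample with $2^J$ times as many draws from each part. To obtain $\mathcal S_{j-1}$ from $\mathcal S_j$, pair consecutive draws within each part, keep one draw of each pair by a fair coin, and double its weight. Then $\mathcal S_0$ is distributed as $\mathcal S$.

The round on $\mathcal S_j$ changes the cost of $\mathcal K$ by $\sum_e\sigma_ex_e$, where $x_e$ is the difference between the contributions of the two draws in pair $e$. A part of $C_i$ that currently has $u\ge2^jh$ draws supplies $u/2$ pairs, each with $|x_e|\le B_i/u$. Each cluster has at most two parts, so
$$\sum_ex_e^2\le\frac{(\sum_iB_i)^2}{2^jh}.$$

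Apply (2) with $t=t(2^jN)$ to every solution in $\mathcal F(\mathcal S_j)$. As in Lemma 6, the failure probabilities sum to less than $\delta$. If there is no failure, (1) and (4) show that every $\mathcal K\in\mathcal F(\mathcal S_0)$ satisfies
$$
\begin{aligned}
|\mathbf{cost}(\mathcal S_0,\mathcal K)-\mathbf{cost}(\mathcal S_J,\mathcal K)|
&\le\frac{6\beta}\epsilon\sqrt{\frac Nh}\,\sum_{j=1}^Jg(2^jN)\cdot\mathbf{cost}(\mathcal P,\mathcal K)\\
&\le\frac{192\,\beta\,t(N)}{\epsilon\sqrt h}\,\mathbf{cost}(\mathcal P,\mathcal K)\le\frac\epsilon{16}\,\mathbf{cost}(\mathcal P,\mathcal K).
\end{aligned}
$$

Finally let $J\to\infty$. By the law of large numbers, with probability tending to one, $\mathcal S_J$ gives every point of the finite set $\mathcal P$ a total weight within $1\pm\epsilon/16$. It then preserves all costs within that factor. The distribution of $\mathcal S_0$ does not depend on $J$, so (3) holds with probability at least $1-\delta$, and Lemma 3 applies. $\square$
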